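# The Price of Continuity in Influence Maximization with Partial Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Umrawal, Robson, Aggarwal, and Quinn showed that partial incentives can vary continuously with the budget while keeping a $1-1/e$ fraction of the optimal influence. We ask how far this factor can be raised when computation is unlimited and only continuity is required. Suppose that the budgets of any finite number of user segments vary continuously over a compact metric space of covering dimension $m$. For every such space, we prove that the threshold, in the worst case over networks and budget maps, is exactly
$$1-\Big(1-\frac1{m+1}\Big)^{m+1}.$$
When the range consists of all splits of a fixed total among $d$ disjoint communities, we use the topological Tverberg theorem to bound the threshold by $1-1/e+O(1/\sqrt d)$. The limit as $d$ grows is exactly $1-1/e$, with no complexity assumption. For a single growing budget, we show that the threshold lies between $25/32\approx0.781$ and $5/6$. The best earlier guarantee we know for a growing budget is about $0.728$.

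## 1 Introduction

A marketer who offers discounts to influencers often has to plan before the budget is settled. The total may change, and so may its division among regions. A useful plan therefore specifies an allocation for every budget in some range. It should also be continuous, so that a small revision of the budget causes only a small revision of the offers.

Umrawal et al. [2026] gave such a plan for *fractional influence maximization* (FIM), in which each user independently becomes a seed with probability equal to their discount. By interpolating greedy seed sets, they obtain a continuous path that is $(1-1/e)$-optimal at every budget. They also give a network on which the path of exact optima jumps.

For polynomial-time algorithms, $1-1/e$ is optimal even at one budget, unless P = NP [Feige 1998]. That fact does not tell us whether better continuous plans exist. A marketer who can solve each budget exactly might hope to smooth out the jumps at little cost. We show that smoothing costs a constant factor in the worst case, and that the dimension of the range of budgets determines this factor.

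### 1.1 Our Contributions

Let $\gamma_r=1-(1-1/r)^r$ and $\gamma_\infty=1-1/e$. The sequence $\gamma_r$ decreases, and
$$\gamma_r=1-\frac1e+\frac1{2er}+O(r^{-2}).\tag{1}$$
The *threshold* of a class of instances is the supremum of the ratios that continuous plans can guarantee on all of them.

1. For budgets parameterized by a compact metric space $P$, the threshold is exactly $\gamma_{\dim P+1}$. The hard instances are bipartite independent cascade networks in which a fixed total is split among disjoint communities (Section 4.2).
2. For the range of all splits among $d$ disjoint communities, the threshold lies between $1-1/e+\Omega(1/d)$ and $1-1/e+O(1/\sqrt d)$. For a fixed total with variable spending caps on $d$ communities, it is $1-1/e+1/(2ed)+O(d^{-2})$ (Section 4.3).
3. For a single growing budget, there is always a path with ratio $25/32-\varepsilon$ and Lipschitz constant $16/\varepsilon$. This range is thus strictly easier than a general one-dimensional range, whose threshold is $3/4$ (Section 4.4).
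4. An explicit instance with 48 influencers shows that continuous paths for a single budget cannot guarantee more than $5/6$ (Section 5).

The positive results hold for all normalized monotone submodular functions. They use exact optima and are not polynomial-time algorithms. Our paths may lower some discounts as the budget grows.

### 1.2 Literature Review

*1.2.1 Nested Solutions.* Incremental maximization asks for an ordering whose prefixes are all near-optimal [Bernstein et al. 2022]. For monotone submodular functions, Bienkowski et al. [2026] improved the greedy ratio to $1/1.373\approx0.728$ and proved that orderings cannot guarantee more than $4/5$. The interpolation of Umrawal et al. [2026] turns their ordering into a path with the same ratio. Their impossibility result does not cover paths that withdraw discounts. The growth stages of our path use their idea of moving toward an optimum for a larger budget.

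*1.2.2 Gradually Changing Solutions.* Ohsaka and Matsuoka [2022] studied step-by-step transformations between two seed sets. The closest work to ours is by Balkanski et al. [2026]. In their model, elements arrive in a known order, the cardinality bound is fixed, and only constantly many changes are allowed per arrival. They prove that the deterministic threshold is $3/4$, with a hard instance that forces a passage from the rows of a grid to its columns. The one-dimensional case of our Theorem 4 has the same constant and the same obstruction. Our new results concern higher dimensions and growing budgets.

*1.2.3 Topological Methods.* Meulemans et al. [2017] introduced the approximation ratio of continuous algorithms under the name *topological stability*. Gluing local solutions with a partition of unity is classical [Michael 1956]. Covering theorems have also been used for lower bounds on replicable learning [Chase et al. 2023; Dixon et al. 2023].

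### 1.3 Organization

Section 2 collects the results we use, and Section 3 defines the problems. Section 4 contains the main results. Section 5 analyzes the 48-influencer instance, and Section 6 lists open questions.

## 2 Background

### 2.1 Submodularity and Influence

Let $V$ be finite, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. Its *multilinear extension* $F(\mathbf x)$ is the expected value of $f$ on a random set that contains each $i$ independently with probability $x_i$.

**Theorem 1** ([Calinescu et al. 2011]). *On $[0,1]^V$, the function $F$ is non-decreasing and concave along every non-negative direction.*

In particular, $F(\lambda\mathbf x)\ge\lambda F(\mathbf x)$ for $\lambda\in[0,1]$, and $F(\mathbf x)\le\sum_i x_if(\{i\})$.

Under the independent cascade (IC) model, the influence $\sigma$ is monotone and submodular [Kempe et al. 2003]. The FIM objective $\tilde\sigma$ is its multilinear extension [Umrawal et al. 2026, Lemma 1]. All edges in our networks have probability one, so $\sigma(S)$ is the number of nodes reachable from $S$, including $S$ itself.

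### 2.2 Topology

A finite cover has *order at most $r$* if each point lies in at most $r$ of its sets. The *covering dimension* $\dim P$ of a nonempty compact metric space is the least $m$ such that every finite open cover is refined by a finite open cover of order at most $m+1$. It is $\infty$ if there is no such $m$. For compact convex subsets of Euclidean space, it is the usual dimension [Engelking 1978].

Every finite open cover $(U_i)$ of $P$ has a *partition of unity*: continuous functions $\lambda_i\ge0$ that sum to one, with $\lambda_i=0$ outside $U_i$.

Write $\Delta_d=\{\tau\in\mathbb R^d_{\ge0}:\sum_g\tau_g=1\}$.

**Theorem 2** ([Knaster et al. 1929]). *Let $C_1,\dots,C_d\subseteq\Delta_d$ be closed. If every $\tau\in\Delta_d$ lies in some $C_g$ with $\tau_g>0$, then the $d$ sets have a common point.*

**Theorem 3** (Topological Tverberg theorem [Bárány et al. 1981]). *Let $r$ be prime, $D\ge1$, and $d>(D+1)(r-1)$. Every continuous map $\Delta_d\to\mathbb R^D$ takes the same value at some $r$ points with pairwise disjoint supports.*

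## 3 Problem Formulation

An *instance over $P$* consists of a function $f$ as above, segments $V_1,\dots,V_d\subseteq V$, and a continuous budget map $\mathbf b:P\to\mathbb R^d_{\ge0}$. Define
$$X(p)=\Big\{\mathbf x\in[0,1]^V:\sum_{i\in V_g}x_i\le b_g(p)\ \text{ for all } g\Big\},\qquad \mathrm{OPT}(p)=\max_{\mathbf x\in X(p)}F(\mathbf x).$$
We require $\mathrm{OPT}(p)>0$ for all $p$. The function $f$ does not depend on $p$. Segments that partition $V$ are called *communities*.

**Problem 1** (Continuous plan). *Find a continuous map $\mathbf x:P\to[0,1]^V$ with $\mathbf x(p)\in X(p)$ and $F(\mathbf x(p))\ge\alpha\,\mathrm{OPT}(p)$ for all $p$.*

Let $\alpha(P)$ be the supremum of the values $\alpha$ for which every instance over $P$ has a solution.

For a single budget $t\ge0$, write $v(t)=\max\{F(\mathbf x):\langle\mathbf 1,\mathbf x\rangle\le t\}$.

**Problem 2** (Continuous path). *Given $k>0$, find a continuous map $\mathbf x:[0,k]\to[0,1]^V$ with $\langle\mathbf 1,\mathbf x(t)\rangle\le t$ and $F(\mathbf x(t))\ge\alpha\,v(t)$ for all $t$.*

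Let $\alpha_{\rm path}$ be the corresponding threshold over all $f$ and $k$.

## 4 Main Results

### 4.1 Mixing Allocations

We first bound the loss from mixing good allocations. This is the standard greedy calculation [Nemhauser et al. 1978; Calinescu et al. 2011]. Minima and maxima of vectors are coordinatewise.

**Lemma 1.** *(a) For $\mathbf x,\mathbf y\in[0,1]^V$ and $\lambda\in[0,1]$,*
$$F(\min\{\mathbf x+\lambda\mathbf y,\mathbf 1\})\ge(1-\lambda)F(\mathbf x)+\lambda F(\mathbf y).$$
*(b) A convex combination of at most $r$ allocations, each of value at least $w\ge0$, has value at least $\gamma_rw$.*

*Proof.* The vector in (a) dominates $\mathbf x+\lambda(\max\{\mathbf x,\mathbf y\}-\mathbf x)$, so (a) follows from Theorem 1. For (b), add the terms $\lambda_i\mathbf y_i$ one at a time. By (a), the final value is at least $(1-\prod_i(1-\lambda_i))w$. The AM–GM inequality bounds the product by $(1-1/r)^r$. □

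Our hard instances use a product construction in the style of Feige [1998]. Take disjoint nonempty *blocks* $B_j$ of influencers, with positive integer *heights* $h_j$. Given an allocation, let $z_j$ be its average discount on $B_j$, and set
$$G(\mathbf z)=\sum_{\ell=1}^{\max_jh_j}\Big(1-\prod_{j:\,h_j\ge\ell}(1-z_j)\Big).\tag{2}$$

**Lemma 2.** *As a function of the allocation, $G$ is the multilinear extension of a weighted coverage function. Moreover, for all $k,\eta>0$, one can add followers to obtain a bipartite IC network and a number $M>0$ such that*
$$G(\mathbf z)\le\tilde\sigma(\mathbf x)/M\le G(\mathbf z)+\eta\qquad\text{whenever }\langle\mathbf 1,\mathbf x\rangle\le k.$$

*Proof.* Create $L$ followers for each pair $(\omega,\ell)$, where $\omega\in\prod_jB_j$ and $1\le\ell\le\max_jh_j$. Give each of them an incoming edge from $\omega_j$ whenever $h_j\ge\ell$.

Such a follower is reached from an influencer with probability $1-\prod_{j:h_j\ge\ell}(1-x_{\omega_j})$. Summing over followers gives $MG(\mathbf z)$, where $M=L\prod_j|B_j|$. This proves the first claim. Every other active node is a seed, and the expected number of seeds is at most $k$. Choose $L$ so that $k/M\le\eta$. □

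It therefore suffices to prove impossibility results for $G$. Indeed, put the followers in any one community. A plan with ratio $\alpha$ on the network then restricts to a plan with $G\ge\alpha\,\mathrm{OPT}-\eta$, where OPT refers to $G$. On the budgets used in our proofs, total spending is bounded and OPT is bounded away from zero. The loss in the ratio can thus be made arbitrarily small.

**Lemma 3.** *Suppose that all heights equal one and $r\ge2$. If $\sum_jz_j\le1$ and every $z_j\le1/r$, then $G(\mathbf z)\le\gamma_r$.*

*Proof.* The convex function $z\mapsto(1-1/r)^{rz}$ agrees with $1-z$ at $0$ and $1/r$, so it is at most $1-z$ between them. Hence $\prod_j(1-z_j)\ge(1-1/r)^r$. □

### 4.2 Characterization by Dimension

**Theorem 4.** *For every nonempty compact metric space $P$,*
$$\alpha(P)=\gamma_{\dim P+1}.$$
*The threshold is unchanged if instances are restricted to bipartite IC networks with disjoint communities whose budgets have a constant sum.*

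The upper bound uses the following *split instance*. Fix integers $K>d$ and a set $\Theta$ of vectors $\theta\in\mathbb Z^d_{\ge0}$ with sum $K$. For each $\theta\in\Theta$, create a block $B_\theta$ of height one that has $\theta_g$ members in community $g$. At a split $\tau\in\Delta_d$, community $g$ receives the budget $K\tau_g$. Every feasible allocation satisfies
$$\sum_\theta z_\theta\le1,\qquad z_\theta\le\frac1K\sum_{g:\,\tau_g>0}\theta_g.\tag{3}$$

Call $\theta$ a *rounding* of $\tau$ if it has sum $K$ and $\theta_g\in\{\lfloor K\tau_g\rfloor,\lceil K\tau_g\rceil\}$ for all $g$. Every split has a rounding. If $\Theta$ contains a rounding $\theta$ of $\tau$, we can seed $\lfloor K\tau_g\rfloor$ members of $B_\theta$ in each community $g$. At that split, therefore,
$$\mathrm{OPT}\ge1-d/K.\tag{4}$$

*Proof of Theorem 4.*

**Existence.** Fix $\varepsilon\in(0,1)$. For each $q\in P$, choose an optimal allocation $\mathbf y_q$. We claim that $q$ has an open neighborhood on which
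$$(1-\varepsilon)\mathbf y_q\in X(p)\quad\text{and}\quad\mathrm{OPT}(q)\ge(1-\varepsilon)\mathrm{OPT}(p).$$
The first condition holds near $q$ because $\mathbf b$ is continuous and $\mathbf y_q$ spends nothing on segments with $b_g(q)=0$. For the second, if $p_n\to q$, then all limit points of allocations in $X(p_n)$ lie in $X(q)$. By compactness, $\limsup\mathrm{OPT}(p_n)\le\mathrm{OPT}(q)$. Since $\mathrm{OPT}(q)>0$, the claim follows.

Take a finite subcover of these neighborhoods. If $\dim P$ is finite, refine it to have order at most $\dim P+1$. Let $(\lambda_i)$ be a partition of unity for the resulting cover, whose $i$th set lies in the neighborhood of $q_i$. Define
$$\mathbf x(p)=\sum_i\lambda_i(p)(1-\varepsilon)\mathbf y_{q_i}.$$
This map is continuous, and it is feasible because $X(p)$ is convex. Each allocation that has positive weight at $p$ has value at least $(1-\varepsilon)^2\mathrm{OPT}(p)$. Lemma 1(b) gives the ratio $(1-\varepsilon)^2\gamma_{\dim P+1}$. In infinite dimension, we use $\gamma_r\ge\gamma_\infty$.

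**Impossibility.** The case $\dim P=0$ is trivial, since $\gamma_1=1$. It remains to prove $\alpha(P)\le\gamma_{m+1}$ for every integer $m$ with $1\le m\le\dim P$.

There is a finite open cover $\mathcal U$ of $P$ that has no finite open refinement of order at most $m$. By the Lebesgue number lemma, there is $\delta>0$ such that every set of diameter at most $2\delta$ lies in a member of $\mathcal U$.

Cover $P$ by finitely many open sets of diameter at most $\delta$, say $d$ of them. Let $\tau:P\to\Delta_d$ be a partition of unity for this cover. Use the split instance with $\mathbf b(p)=K\tau(p)$, where $\Theta$ consists of all roundings of the splits $\tau(q)$ for $q\in P$.

Given a continuous feasible plan, consider the open sets
$$W_\theta=\{p\in P:z_\theta(p)>1/(m+1)\}.$$
Suppose that $\theta$ is a rounding of $\tau(q)$ and $p\in W_\theta$. By (3), some $g$ has $\tau_g(p)>0$ and $\theta_g>0$. The latter implies $\tau_g(q)>0$, so $p$ is within distance $\delta$ of $q$. Thus each $W_\theta$ lies in a member of $\mathcal U$.

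By (3) again, no point lies in more than $m$ of the sets $W_\theta$. By the choice of $\mathcal U$, these sets cannot cover $P$. At an uncovered point, Lemma 3 gives $G\le\gamma_{m+1}$, whereas (4) gives $\mathrm{OPT}\ge1-d/K$. Let $K\to\infty$ and apply Lemma 2. □

**Remark 1.** The loss comes from the independence of the users' responses. If the marketer could instead draw one allocation by lottery, with probabilities $\lambda_i(p)$, the same construction would give expected ratio $(1-\varepsilon)^2$ in every dimension.

### 4.3 Splitting and Capping a Budget

In Theorem 4, the budget map is chosen adversarially. We now fix two natural ranges. Let $\alpha_{\rm split}(d)$ be the threshold for instances with $d$ communities, $P=\Delta_d$, and $\mathbf b(\tau)=k\tau$ for some $k>0$.

**Theorem 5.** *For every prime $r$ with $(r-1)(2r-1)<d$,*
$$\gamma_d\le\alpha_{\rm split}(d)\le\gamma_r.$$
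*Consequently, $\alpha_{\rm split}(d)-(1-1/e)$ is $\Omega(1/d)$ and $O(1/\sqrt d)$.*

Here a block can be partly usable at every split, so the sets $W_\theta$ of the preceding proof need not be small. We use Theorem 3 instead.

*Proof.* The lower bound follows from Theorem 4, since $\dim\Delta_d=d-1$.

For the upper bound, take the split instance in which $\Theta$ contains all non-negative integer vectors with sum $K$. Given a continuous feasible plan, define
$$w_\theta(\tau)=\max\{0,\;z_\theta(\tau)-1/r\}.$$
By (3), the vector $\mathbf w(\tau)$ has at most $r-1$ nonzero entries. Choose distinct real numbers $a_\theta$, and define the continuous map
$$\Psi(\tau)=\sum_\theta w_\theta(\tau)\,(1,a_\theta,\dots,a_\theta^{2r-3})\in\mathbb R^{2r-2}.$$
Any $2r-2$ of these Vandermonde vectors are linearly independent. Hence $\Psi(\tau)=\Psi(\tau')$ implies $\mathbf w(\tau)=\mathbf w(\tau')$.

Theorem 3, with $D=2r-2$, now gives splits $\tau^1,\dots,\tau^r$ with pairwise disjoint supports and a common vector $\mathbf w$. Fix any $\theta$. Because the supports are disjoint, (3) gives $\sum_{i=1}^rz_\theta(\tau^i)\le1$. So $z_\theta(\tau^i)\le1/r$ for some $i$, and the common value of $w_\theta$ is zero.

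Thus $z_\theta(\tau^1)\le1/r$ for every $\theta$. By Lemma 3 and (4), the ratio at $\tau^1$ is at most $\gamma_r/(1-d/K)$. Let $K\to\infty$.

Finally, for $d\ge8$, Bertrand's postulate gives a prime $r$ between $\sqrt{d/8}$ and $\sqrt{d/2}$. The asymptotic bounds follow from (1). □

Next, fix a total budget $k>0$ and impose a spending cap $b_g$ on each of $d$ communities. Let the caps range over $\{\mathbf b\in[0,k]^d:\sum_gb_g\ge k\}$, and call the threshold $\alpha_{\rm cap}(d)$.

**Theorem 6.** *For $d\ge2$, we have $\gamma_{d+1}\le\alpha_{\rm cap}(d)\le\gamma_d$. Hence*
$$\alpha_{\rm cap}(d)=1-\frac1e+\frac1{2ed}+O(d^{-2}).$$

*Proof.* The lower bound follows from Theorem 4, with $V$ itself as an additional segment.

For the upper bound, let $k=1$, and let each community be a block of size one and height one. For $\tau\in\Delta_d$, use the caps $b_g=\min\{1,d\tau_g\}$. Some cap equals one, so $\mathrm{OPT}=1$.

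Given a continuous feasible plan, the sets $C_g=\{\tau:z_g(\tau)=\max_iz_i(\tau)\}$ are closed. They satisfy the hypothesis of Theorem 2, because $\tau_g=0$ forces $z_g=0$. At a common point all $z_g$ are equal, so each is at most $1/d$. Lemma 3 and (1) complete the proof. □

### 4.4 Near-Optimal Path for a Single Budget

We return to the setting of Umrawal et al. [2026].

**Theorem 7.** *We have $25/32\le\alpha_{\rm path}\le5/6$. More precisely, for every $f$ and $\varepsilon\in(0,1)$, there is a feasible path on $[0,\infty)$ that is $(16/\varepsilon)$-Lipschitz in the $L_1$ norm and satisfies*
$$F(\mathbf x(t))\ge(25/32-\varepsilon)\,v(t)\qquad\text{for all }t.$$
*The upper bound holds already for bipartite IC networks.*

We defer the upper bound to Section 5. The idea of the construction is that exchanging two optima costs less when their influence per unit of budget differs. We choose checkpoint budgets that are well separated in this sense, while controlling the optimum between them.

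*4.4.1 Choosing the Checkpoints.* Assume $f\not\equiv0$, and define
$$\beta=\frac78,\qquad\rho(s)=\frac{v(s)}s,\qquad\Phi(s)=v(s)\rho(s)^3.$$
The function $v$ is non-decreasing and bounded. By Theorem 1, $\rho$ is non-increasing, and it is constant on $(0,1]$. Hence $v$, $\rho$, and $\Phi$ are positive and continuous on $(0,\infty)$. Both $\rho$ and $\Phi$ tend to zero at infinity.

**Algorithm 1** CHECKPOINTS

1. Set $R\leftarrow[1,\infty)$.
2. Choose a *checkpoint* $c\in R$ that maximizes $\Phi$ on $R$.
3. Remove from $R$ every $s$ with $\beta<\rho(s)/\rho(c)<1/\beta$. Call $c$ the *owner* of these points.
4. Return to step 2.

The set $R$ stays closed and unbounded, so step 2 is always possible. The values of $\rho$ at distinct checkpoints differ by a factor of at least $1/\beta$. Every bounded interval therefore contains finitely many checkpoints. In particular, only finitely many checkpoints have $\Phi(c)\ge\Phi(s)$, so every $s\ge1$ eventually gets an owner.

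List the checkpoints as $c_1<c_2<\cdots$, and write $v_j=v(c_j)$ and $\rho_j=\rho(c_j)$. Then
$$\rho_{j+1}\le\beta\rho_j,\qquad c_j\le\beta c_{j+1}.\tag{5}$$
The owner $c$ of a point $s$ satisfies
$$\beta<\rho(s)/\rho(c)<1/\beta,\qquad\Phi(c)\ge\Phi(s).\tag{6}$$
By (5) and (6), the owner of $1$ is $c_1$, and the owner of any $s\in[c_j,c_{j+1}]$ is $c_j$ or $c_{j+1}$.

*4.4.2 The Curve.* Let $\mathbf y_j$ be optimal for budget $c_j$. The curve begins with $(s/c_1)\mathbf y_1$ for $0\le s\le c_1$. It then has two stages for each $j\ge1$.

- **Growth.** As $s$ increases from $c_j$ to $c_{j+1}$, use
$$\min\Big\{\mathbf y_j+\frac{s-c_j}{c_{j+1}}\,\mathbf y_{j+1},\ \mathbf 1\Big\}.$$
- **Exchange.** Keep $s=c_{j+1}$. As $\mu$ decreases from $1$ to $0$, use
$$\min\Big\{\mu\mathbf y_j+\Big(1-\frac{\mu c_j}{c_{j+1}}\Big)\mathbf y_{j+1},\ \mathbf 1\Big\}.$$

Consecutive stages meet, and each point costs at most its *nominal budget* $s$.

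*4.4.3 Proof of Approximation Guarantee.*

**Lemma 4.** *Every point of the curve with nominal budget $s$ has value at least $\frac{25}{32}v(s)$.*

*Proof.* **Initial stage.** The value is at least $s\rho_1\ge\beta s\rho(1)\ge\beta v(s)$.

**Exchange.** Put $w=\mu v_j/v_{j+1}\in[0,1]$. By (5), $\mu c_j/c_{j+1}=w\rho_{j+1}/\rho_j\le\beta w$. By Lemma 1(a) and $F(\mu\mathbf y_j)\ge\mu v_j$, the value is at least
$$v_{j+1}-\frac{\mu c_j}{c_{j+1}}(v_{j+1}-\mu v_j)\ \ge\ \big(1-\beta w(1-w)\big)v_{j+1}\ \ge\ \frac{25}{32}v_{j+1}.$$

**Growth.** Define
$$a=\frac{v_j}{v(s)},\qquad a^+=\frac{v_{j+1}}{v(s)},\qquad\xi=\frac{\rho(s)}{\rho_j},\qquad\zeta=\frac{\rho_{j+1}}{\rho(s)}.$$
Then $a,\xi,\zeta\le1\le a^+$ and $\xi\zeta\le\beta$. Also, $c_j/s=a\xi$ and $s/c_{j+1}=\zeta/a^+$. By Lemma 1(a), the value divided by $v(s)$ is at least
$$Q=a+\zeta(1-a\xi)(1-a/a^+).\tag{7}$$

*Case 1: the owner of $s$ is $c_{j+1}$.* By (6), $\zeta>\beta$ and $a^+\zeta^3\ge1$. Therefore
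$$Q\ge a+(\zeta-\beta a)(1-a\zeta^3)=\zeta-\big(\zeta^4-\tfrac18\big)a+\beta\zeta^3a^2.$$
Minimizing over all real $a$ gives
$$Q\ge\psi(\zeta):=\zeta-\frac27\Big(\zeta^5-\frac\zeta4+\frac1{64\zeta^3}\Big).$$
The function $\psi$ is concave for $\zeta>0$. Since $\psi(1)=25/32$ and $\psi(7/8)>0.784>25/32$, we get $Q\ge25/32$.

*Case 2: the owner of $s$ is $c_j$.* By (6), $\xi>\beta$ and $a\ge\xi^3>2/3$.

By continuity, some $s'\in[s,c_{j+1}]$ has $\rho(s')=\beta\rho_j$. The strict inequality in (6) excludes $c_j$ as the owner of $s'$, so its owner is $c_{j+1}$. Put $\kappa=\rho_{j+1}/\rho(s')\in(\beta,1]$. Then $v_{j+1}\kappa^3\ge v(s')\ge v(s)$, so $1/a^+\le\kappa^3$. Since $\xi\zeta=\beta\kappa$, equation (7) gives
$$Q\ge a+\beta\,(1/\xi-a)(\kappa-a\kappa^4).$$

We bound the two factors separately. First, $a>2/3$ and $\kappa>7/8$ imply
$$\kappa-a\kappa^4-(1-a)=(1-\kappa)\big(a(1+\kappa+\kappa^2+\kappa^3)-1\big)\ge0.$$
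Second, $1/\xi\ge a^{-1/3}\ge1+(1-a)/3$, so $1/\xi-a\ge\frac43(1-a)$. Hence
$$Q\ge a+\frac76(1-a)^2\ge\frac{11}{14}>\frac{25}{32}.\qquad\square$$

*Proof of the lower bound in Theorem 7.* Parameterize the curve by the actual budget $t$. During the initial and growth stages, increase $s$ at unit speed. Perform the exchange at $c_{j+1}$ uniformly over an interval of length $\varepsilon c_{j+1}/8$.

By (5), the checkpoints up to $s$ sum to at most $8s$. Thus $s\le t\le(1+\varepsilon)s$ throughout. The path is feasible, and $v(t)\le(1+\varepsilon)v(s)$ because $\rho$ is non-increasing. Lemma 4 gives the ratio $\frac{25}{32(1+\varepsilon)}\ge\frac{25}{32}-\varepsilon$.

The $L_1$ speed is at most $1$ outside the exchanges. During an exchange, it is at most $2c_j\cdot8/(\varepsilon c_{j+1})\le16/\varepsilon$. □

## 5 A Synthetic Network

We now prove the upper bound in Theorem 7. Take the objective (2) with five blocks, which contain 48 influencers in total.

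| Block | $B_6$ | $B_9$ | $B_{10}$ | $B_{11}$ | $B_{12}$ |
|---|---|---|---|---|---|
| Size $j$ | 6 | 9 | 10 | 11 | 12 |
| Height $j+6$ | 12 | 15 | 16 | 17 | 18 |

A good path must invest in $B_6$ early and withdraw from it later. The other blocks make the withdrawal costly whenever it occurs.

**Lemma 5.** *On this instance, every continuous feasible path has $G\le\frac56v(t)$ at some $t\in[6,12]$.*

*Proof.* Let $u=6z_6\in[0,6]$ be the amount spent on $B_6$. Each of the first twelve terms of (2) is at most $z_6+(1-z_6)\sum_{j\ge9}z_j$. Each later term is at most $\sum_{j:h_j\ge\ell}z_j$. Summing gives
$$G\le2u+\sum_{j\ge9}(j+6-2u)z_j.$$
The coefficients are positive and $\sum_{j\ge9}jz_j\le t-u$. Therefore
$$G\le\bar G(t,u):=t+u+(t-u)(6-2u)\cdot\begin{cases}1/9,&u\le3,\\1/12,&u\ge3.\end{cases}$$
For fixed $t$, this bound is convex in $u$ on each of $[0,3]$ and $[3,6]$. We show that $\bar G\le\frac56v(t)$ on five segments that form a staircase in the $(t,u)$-plane.

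1. **$t=6$ and $0\le u\le3$.** The endpoint values of $\bar G$ are $10$ and $9$, while $v(6)\ge12$.
2. **$u=3$ and $6\le t\le9$.** Here $\bar G=t+3$. Filling $B_6$ and spending the rest on $B_{12}$ gives $v(t)\ge9+t/2$. Spending everything on $B_9$ gives $v(t)\ge5t/3$. Averaging these bounds with weights $2/5$ and $3/5$ gives $v(t)\ge\frac65(t+3)$.
3. **$t=9$ and $3\le u\le4$.** The endpoint values are $12$ and $73/6$, while $v(9)\ge15$.
4. **$u=4$ and $9\le t\le12$.** Here $\bar G=\frac56(t+5.6)$. Choose $j\in\{10,11,12\}$ with $t\in[j-1,j]$. If $t\le j-0.6$, filling $B_{j-1}$ gives $v(t)\ge j+5\ge t+5.6$. Otherwise, spending everything on $B_j$ gives $v(t)\ge t+6t/j\ge t+5.64$.
5. **$t=12$ and $4\le u\le6$.** The endpoint values are $44/3$ and $15$, while $v(12)=18$.

Suppose that the graph of the continuous function $u(t)$ avoids the first four segments. Segment 1 forces $u(6)>3$, and segment 2 then forces $u(9)>3$. Segment 3 gives $u(9)>4$, and segment 4 gives $u(12)>4$. The graph therefore meets segment 5. □

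Lemmas 2 and 5 complete the proof of Theorem 7. The example also limits ordinary seed sets that change slowly.

**Corollary 7.1.** *For all $C,\varepsilon>0$, there is a weighted coverage function $f$ with the following property. If $S_0,S_1,\dots,S_{|V|}$ satisfy $|S_i|\le i$ and $|S_i\triangle S_{i+1}|\le C$, then for some $i$,*
$$f(S_i)<(5/6+\varepsilon)\max_{|S|\le i}f(S).$$

*Proof.* Multiply every block size by $N$. This rescales the budgets and leaves (2) unchanged. Linear interpolation of the indicator vectors of the sets gives a continuous feasible path. By Lemma 5, its value is at most $\frac56v(t)$ at some $t\in[6N,12N]$.

Let $i=\lceil t\rceil$. Between $t$ and $i$, the vector $\mathbf z$ moves by at most $C/(6N)$ in $L_1$. Each partial derivative of $G$ lies in $[0,18]$, so $G$ changes by at most $3C/N$. Since $v(i)\ge v(t)\ge12$,
$$f(S_i)\le\Big(\frac56+\frac C{4N}\Big)v(i).$$
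At an integer budget, a seed set attains $v(i)$ [Umrawal et al. 2026, Corollary 2.2]. Take $N>C/(4\varepsilon)$. □

## 6 Conclusion and Future Work

The worst-case cost of continuous partial incentives is determined by the covering dimension of the space that parameterizes the budgets. With one budget and unlimited computation, the factor $1-1/e$ can be raised above $0.78$, but not above $5/6$. When a budget may be split among arbitrarily many communities, no constant above $1-1/e$ is possible.

Two quantities remain undetermined. One is the exact value of $\alpha_{\rm path}$ in $[25/32,\,5/6]$. The other is the rate, between $1/d$ and $1/\sqrt d$, at which $\alpha_{\rm split}(d)$ approaches $1-1/e$.
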